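# The Price of Specialization: Minimax Rates for Test-Time Training with Sparse Concepts and Near-Linear Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time training (TTT) adapts a model to retrieved training examples before each prediction. Hübotter et al. (2025b) explain its success through the linear representation hypothesis (LRH): labels are linear in $d_1$ concepts, of which each input activates at most $s$. Under further hypotheses on neighborhoods and on the optimizer, they obtain error of order $s\log(d_1/s)/k$ from $k$ neighbors. We determine what the LRH yields by itself, for arbitrary input distributions and weights bounded in mean square.

Consider a learner that stores at most $d_1^{0.99}$ bits during pre-training and reads $k$ labels within $h$ hops of the test point. Let $s\ge3$, let the noise variance be at most $s^2$, and suppose there are $N\ge d_1\log^6k$ training examples, with $s$, $k$ and $N/d_1$ polylogarithmic in a large $d_1$. We prove that the minimax in-distribution error is
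$$\Theta\big(s^2/\min\{h,\log k\}^2\big).$$
The upper bound retrieves by concept. If no concept is unusually frequent, it needs only superposed features of polylogarithmic width and $N\gtrsim d_1\log d_1$. The lower bound holds for every architecture and every adaptive retrieval rule, even with known concepts and noiseless labels. In the worst case, direct neighbors leave an error floor, and error $\epsilon s^2$ costs $\exp(\Theta(\epsilon^{-1/2}))$ examples.

## 1 Introduction

Fine-tuning on training examples related to the test input often improves a prediction, although the model has seen these examples before (Hardt & Sun, 2024). Hübotter et al. (2025b) attribute this to *specialization after generalization*. A model has too little capacity to hold the meaning of all concepts at once, but it can recover the few it needs from a small neighborhood.

Their theorem assumes much of this mechanism. Labels in the neighborhood must be explained by $O(s)$ concepts, the optimizer must return a sparse solution, and a restricted eigenvalue condition must hold. The problem then becomes sparse regression. Their separation from global training concerns a linear head on inputs with one active concept. In general, however, each neighbor brings concepts of its own, whose meaning is also unknown. This leads to our question:

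> *If we assume only sparse, linear concepts, how much data must be retrieved to replace a model that stores them all?*

**Setting: The linear representation hypothesis.** An *instance* consists of an arbitrary input distribution, an $s$-sparse concept map $\Phi:\mathcal X\to[-1,1]^{d_1}$, and labels
$$y=f^\star(x)+\varepsilon,\qquad f^\star(x)=\langle\Phi(x),w_\star\rangle,\qquad \mathbb E[\varepsilon\mid x]=0,\qquad \mathbb E[\varepsilon^2\mid x]\le\sigma^2 .$$
With $p_i:=\mathbb P(\Phi_i(x)\ne0)$, we fix the scale of the weights by
$$\sum_{i=1}^{d_1}\Big(p_i+\frac s{d_1}\Big)w_{\star,i}^2\le 2s. \tag{1}$$
This holds whenever $\|w_\star\|_\infty\le1$, and it implies $\mathbb E f^\star(x)^2\le2s^2$. We draw $N$ training examples and a test input $x^\star$ independently from the same distribution. The *error* of a prediction $\hat f$ is $\mathbb E(\hat f-f^\star(x^\star))^2$. Two inputs are one *hop* apart if they share an active concept.

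We answer the question when the dataset is near-linear in the number of concepts.

- **How? Recursive specialization (§3).** For every distribution, $k$ labels within $h$ hops give error $O\big((s^2+\sigma^2)/\min\{h,\log k\}^2\big)$, provided $N\ge d_1\log^6k$ and retrieval can use concepts. The neighborhood size does not depend on $d_1$. For balanced concept frequencies, a variant uses only the superposed features.
- **When? A matching lower bound (§4).** Let $s\ge3$, and let $s$, $k$ and $N/d_1$ be small relative to $d_1$, for instance polylogarithmic. Then no learner with $d_1^{0.99}$ bits of pre-trained memory beats $s^2/\min\{h,\log k\}^2$ by more than a constant factor. Three is the threshold: two binary concepts per input allow a polynomial rate.
- **Why? Concepts that nearly cancel (§5).** We construct a heavily overdetermined family of three-concept examples in which no label can be predicted accurately from a moderate number of others.

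## 2 Related work

**TTT.** Local fine-tuning goes back to Bottou & Vapnik (1992). Modern forms of TTT include those of Sun et al. (2020) and Hardt & Sun (2024). Basu et al. (2023) analyze local risk minimization under local regularity assumptions. Hübotter et al. (2025a) show that nearest neighbors can be redundant. The obstruction we find persists when *all* direct neighbors are used. Other theory treats in-context learning (Gozeten et al., 2025), the choice of update directions (Wakayama, 2026), and sampling (Golowich et al., 2026). Work on superposition (Elhage et al., 2022; Garg et al., 2026) studies how many concepts a feature space can represent. To our knowledge, no distribution-free rate for TTT under the LRH was known.

**Local learning and local linear algebra.** Backurs et al. (2020) predict at one point with a number of labels independent of the complexity of a Lipschitz class, and ask about other classes. Random walks for matrix polynomials are due to von Neumann and Ulam (Forsythe & Leibler, 1950). Our upper bound combines them with the polynomials of accelerated gradient methods (Brakhage, 1987).

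The closest lower bounds concern sublinear algorithms. Andoni et al. (2019) separate diagonally dominant from general positive definite systems, which parallels our threshold between $s=2$ and $s=3$. Montanaro & Shao (2024) prove bounds exponential in an approximate degree. These results concern a designated coordinate of a square system, or queries to an unknown matrix. In our problem the matrix is known, has many more rows than columns, and the test row is exchangeable with the training rows. The main difficulty is to prevent this redundancy from creating shortcuts.

**Tools.** We use homology covers (Arzhantseva et al., 2012; Ostrovskii, 2012), high-girth graphs from matrix groups (Margulis, 1982), and the short-code idea of derandomizing noise through Reed–Muller testing (Barak et al., 2015). Markov's polynomial inequality enters as in Nisan & Szegedy (1994). We handle pre-training with the multi-instance technique for algorithms with advice (see Chung et al., 2020).

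Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural unless a base is shown.

## 3 *How* can a model specialize on any distribution?

**Definition (Learner).** A *$(b,k,h)$-learner* has two possibly randomized stages.

1. Pre-training maps the labeled training set to a string of $b$ bits.
2. At test time, the learner receives this string, $x^\star$, and all training inputs. It adaptively reads at most $k$ training labels, each within $h$ hops of $x^\star$, and predicts.

We take $k\ge3$ and $h\ge1$, allow one of them to be infinite, and write
$$H:=\min\{h,\log k\}.$$
A globally trained model is a learner that reads no labels at test time.

A feature map $\Psi:\mathcal X\to\mathbb R^{d_2}$ is *$\eta$-faithful* if
$$|\langle\Psi(x),\Psi(x')\rangle-\langle\Phi(x),\Phi(x')\rangle|\le\eta\quad\text{for all }x,x'.$$
By the restricted isometry property (Candès & Tao, 2006), a Gaussian projection of $\Phi$ to $d_2=O(s^3\eta^{-2}\log d_1)$ dimensions is $\eta$-faithful with high probability.

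**Theorem 1 (Upper bound).** *Let $N\ge H^6d_1$.*

*(a) There is a $(0,k,h)$-learner with access to $\Phi$ whose error on every instance is at most $C(s^2+\sigma^2)/H^2$.*

*(b) Let $\kappa\ge1$ and $N\ge12d_1\log d_1$. There is a $(0,k,h)$-learner that sees inputs only through $\Psi$ and has error at most $C(\kappa s^2+\sigma^2)/H^2$ whenever $\max_ip_i\le\kappa s/d_1$ and $\Psi$ is $H^{-2}$-faithful.*

Neither part restricts how concepts are correlated.

**The learner.** Put $x_0=x^\star$ and $n=N+1$. Let $X\in\mathbb R^{n\times d_1}$ have rows $\Phi(x_j)$, and let $n_i$ count the nonzero entries of column $i$. For part (a) we use the retrieval matrix
$$M=\tfrac1sXD^{-1}X^\top,\qquad D=\operatorname{diag}(n_i+sn/d_1). \tag{2}$$
For part (b) we use
$$M_{jl}=\gamma\,\langle\Psi(x_j),\Psi(x_l)\rangle\,\mathbf 1\{|\langle\Psi(x_j),\Psi(x_l)\rangle|>H^{-2}\},\qquad \gamma=\frac{d_1}{6\kappa s^2n}. \tag{3}$$

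In case (b), the method is a recursive form of TTT. Each example $j$ has its own linear head $v_j$, which takes momentum gradient steps on the neighbors of $x_j$. The residual of each neighbor is computed with *that neighbor's* head:
$$v_j^{t+1}=v_j^t+\tfrac{2t-1}{2t+3}(v_j^t-v_j^{t-1})+\tfrac{8t+4}{2t+3}\,\gamma\!\!\sum_{l:\,M_{jl}\ne0}\!\!\Psi(x_l)\big(y_l-\langle\Psi(x_l),v_l^t\rangle\big).$$
Here $v_j^{-1}=v_j^0=0$, and the missing test label is set to zero. After $T$ steps, the vector of predictions $\langle\Psi(x_j),v_j^T\rangle$ equals $(I-R_T(M))y$, where $R_T$ is the degree-$T$ polynomial with
$$R_T(\sin^2\vartheta)=\frac{\sin((2T+1)\vartheta)}{(2T+1)\sin\vartheta}. \tag{4}$$
This follows from the three-term recurrence for sines. In both cases, the learner estimates the test coordinate of $(I-R_T(M))y$ by $e^{O(T)}$ random walks of length $T\asymp H$. Appendix A gives the details.

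> **Takeaway 1.** With enough data per concept and concept-level retrieval, specialization works on every distribution, using a neighborhood whose size does not grow with the number of concepts.

## 4 *When* is this rate the best possible?

**Theorem 2 (Lower bound).** *Let $s\ge3$, $N\ge d_1$, $b\le d_1^{0.99}$, and*
$$\log d_1\ \ge\ \big(2H\log(2sN/d_1)\big)^{C\log(2H)}. \tag{5}$$
*There are an input distribution and a binary $s$-sparse concept map with $\max_ip_i\le2s/d_1$ such that the following holds. For every $(b,k,h)$-learner, even one that knows the distribution and $\Phi$, some $w_\star$ satisfying (1) gives, with noiseless labels,*
$$\mathbb P\big(|\hat f-f^\star(x^\star)|\ge cs/H\big)\ge\tfrac12 .$$

For large $d_1$, condition (5) holds whenever $s$, $k$ and $N/d_1$ are at most $\exp\exp(c\sqrt{\log\log d_1})$. This exceeds every fixed power of $\log d_1$. Some upper limit on $N$ is necessary, because with binary concepts a sufficiently large dataset contains copies of the test input.

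**Corollary 3 (Minimax error).** *Assume the conditions of Theorem 2, $\sigma\le s$, and $N\ge H^6d_1$. Over $(b,k,h)$-learners with access to $\Phi$,*
$$\inf_{\text{learner}}\ \sup_{\text{instance}}\ \mathbb E\big(\hat f-f^\star(x^\star)\big)^2\ \asymp\ \frac{s^2}{\min\{h,\log k\}^2}.$$
*If also $N\ge12d_1\log d_1$, the same holds for learners that see only $H^{-2}$-faithful features, over instances with $\max_ip_i\le2s/d_1$.*

This follows by combining the two theorems. Within the range (5), they have the following consequences.

**Global models fail, whatever their architecture.** Taking $H=1$ shows that every model with at most $d_1^{0.99}$ label-dependent bits has worst-case error $\Omega(s^2)$. This is the order of the error of predicting zero. By Theorem 1, a constant number of retrieved labels reduces the error by any desired constant factor once $N/d_1$ is large enough.

**Direct neighbors do not suffice.** A learner that reads every example sharing a concept with $x^\star$, and no others, also has worst-case error $\Omega(s^2)$. For $\eta$-faithful features, this covers every neighborhood defined by an inner product threshold above $\eta$, with any optimizer.

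**The fast rate needs more than the LRH.** No bound of the form $\operatorname{poly}(s,\log d_1)/k^\alpha$ with $\alpha>0$ holds on all instances. To see this, take $s=3$, $N=kd_1$, and $k$ a large power of $\log d_1$. The fast rate of Hübotter et al. (2025b) therefore depends on their additional assumptions.

**The bottleneck is retrieval.** Theorem 1(a) with $k=\infty$ shows that reading all labels gives error $O\big((s^2+\sigma^2)(d_1/N)^{1/3}\big)$. Under (5), this can be far smaller than $s^2/\log^2k$.

The condition $s\ge3$ cannot be weakened.

**Proposition 4.** *Let $s=2$, let $\Phi$ be binary, and let $N\ge kd_1$. There is a $(0,k,\infty)$-learner with access to $\Phi$ whose error is at most $C(1+\sigma^2)k^{-1/3}$.*

> **Takeaway 2.** With near-linear data and at least three concepts per input, an underparameterized model needs $\Theta(\epsilon^{-1/2})$ hops and $\exp(\Theta(\epsilon^{-1/2}))$ examples to guarantee a small error $\epsilon s^2$.

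## 5 *Why* is the rate logarithmic?

Theorem 2 rests on the following construction.

**Proposition 5 (A hard block).** *Let $T\ge T_0$ be an integer, where $T_0$ is an absolute constant, and let $q\ge9$ be a power of $3$. There is a family $\mathcal X_0$ of triples from a set of $D_0$ concepts, with every concept in exactly $q$ triples and*
$$\log D_0\le(T\log q)^{C\log T}.$$
*There is also a centered Gaussian vector $w\in\mathbb R^{D_0}$ with unit variances such that the labels $f(x)=\sum_{i\in x}w_i$ satisfy*
$$\operatorname{Cov}\big((f(x))_{x\in S}\big)\succeq\frac1{2T^2}I$$
*for every $S\subseteq\mathcal X_0$ that has size at most $e^{T/2}$ or diameter less than $T$ hops.*

There are $q/3$ times as many labels as unknowns, so the labels satisfy many linear relations. Even so, each label keeps variance at least $1/(2T^2)$ after conditioning on exponentially many others.

**Cancellation.** Give the three concepts of a triple weights proportional to the three cube roots of unity, so that its label is zero. Then make each triple *defective* with probability $\tau$ by randomizing its phases. A label has variance $3\tau$. Two labels are both nonzero only if both triples are defective, so their covariance is $O(\tau^2)$. To first order in $\tau$, the labels are uncorrelated.

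On a tree, covariances also decay geometrically with distance, even as $\tau\to0$, because three roots of unity can cancel in two orientations. The error of a linear predictor with $k$ labels is therefore nearly a polynomial in $\tau$ of degree $O(\log k)$, with slope at least $3$ at zero. By Markov's inequality, it reaches $\Omega(1/\log^2k)$ somewhere in $[0,1]$.

**Redundancy.** A finite tree has fewer triples than concepts, so we need a graph with many cycles that still has the covariances of a tree. A full homology cover achieves this, but it has $\log d_1\gg k$, where the rate $\log(d_1)/k$ is vacuous. We instead restrict the phases to low-degree polynomials. Two features make this possible. Examples along short paths in our base graph are affinely independent, so nearby covariances are *exactly* those of the tree. Local testability of Reed–Muller codes makes all other covariances negligible.

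> **Takeaway 3.** Specialization can be slow when co-occurring concepts have effects that almost cancel. A neighbor can then be interpreted only after its own concepts have been learned.

## 6 Conclusion

In the regime we study, the LRH alone explains why TTT can beat every underparameterized model in-distribution. It also fixes the worst-case cost, which is exponential in the inverse accuracy. The practical success of a few dozen nearest neighbors must therefore rely on additional structure, or on a more data-rich regime.

Three questions remain open. Our lower bound does not cover $N\ge d_1^{1+c}$. For weights bounded in $\ell_\infty$, it loses a factor $\log d_1$ in the error (see the end of Appendix C). Finally, for unbalanced concept frequencies, our upper bound needs concept activations, and we do not know whether superposed features suffice.

# Appendices

We use three published facts.

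**(F1) Markov's inequality.** A real polynomial $p$ of degree at most $T$ satisfies $\max_{[0,1]}|p'|\le2T^2\max_{[0,1]}|p|$.

**(F2) Reed–Muller duality.** Among functions $\mathbb F_3^n\to\mathbb F_3$, the orthogonal complement of the polynomials of degree at most $d$ is the space of polynomials of degree at most $2n-d-1$.

**(F3) Optimal testing** (Haramaty et al., 2013). There is an absolute constant $c_0\in(0,1]$ with the following property. Let $t=\lceil(d+1)/2\rceil\le n$. Suppose $z:\mathbb F_3^n\to\mathbb F_3$ differs from every polynomial of degree at most $d$ in at least $\Delta$ points. Then its restriction to a uniformly random $t$-dimensional affine subspace has degree greater than $d$ with probability at least $c_0\min\{1,3^{t-n}\Delta\}$.

## A Proofs of the upper bounds

### A.1 A leave-one-out bound

For the analysis, give $x_0$ a label $y_0$ from the model, and put $f=Xw_\star$. Our estimators can be run at any index $j$ without reading $y_j$, and they are permutation equivariant. By exchangeability, the error equals $\mathbb E\frac1n\sum_j(\hat f_j-f_j)^2$.

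**Lemma 6.** *Condition on the inputs. Let $M$ be symmetric, with absolute row sums at most $1$ and entries at most $d_1/n$ in absolute value. Suppose that, for some $\delta\in[0,1]$ and $\Lambda\ge0$,*
$$M+\delta I\succeq0,\qquad ff^\top\preceq n\Lambda(M+\delta I).$$
*Let $R$ be a polynomial with $(z+\delta)R(z)^2\le\epsilon$ and $|1-R(z)|\le A|z|$ on $[-\delta,1]$, and put $Q=I-R(M)$. Let $Z_j$ be randomized statistics with*
$$\mathbb E[Z_j\mid y]=\sum_{l\ne j}Q_{jl}y_l,\qquad \sum_j\mathbb E[Z_j^2\mid y]\le L^2\|y\|^2 .$$
*If $\hat f_j$ is the average of $m$ conditionally independent copies of $Z_j$, then*
$$\frac1n\sum_j\mathbb E(\hat f_j-f_j)^2\le2\Lambda\epsilon+(4\Lambda+\sigma^2)\Big(\frac{A^2d_1}n+\frac{L^2}m\Big).$$

*Proof.* The spectrum of $M$ lies in $[-\delta,1]$, so $\|f\|^2\le2n\Lambda$. Conjugating the bound on $ff^\top$ by $R(M)$ gives $\|R(M)f\|^2\le n\Lambda\epsilon$. Since $Q^2\preceq A^2M^2$,
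$$\sum_lQ_{jl}^2\le A^2\sum_lM_{jl}^2\le A^2d_1/n .$$
Now decompose
$$\mathbb E[Z_j\mid y]-f_j=-(R(M)f)_j-Q_{jj}f_j+\sum_{l\ne j}Q_{jl}\varepsilon_l .$$
The noise terms are independent and centered. Hence the mean square of this expression, averaged over $j$, is at most $2\Lambda\epsilon+(4\Lambda+\sigma^2)A^2d_1/n$. Sampling adds at most $L^2\,\mathbb E\|y\|^2/(nm)\le L^2(2\Lambda+\sigma^2)/m$. ∎

### A.2 Proof of Theorem 1

If $H<8$, predict zero. Otherwise set $T=\lfloor H/8\rfloor$, $\delta=T^{-2}$ and $m=\lfloor e^H/T\rfloor$.

**Step 1: The polynomial.** In terms of the Chebyshev polynomials $\mathsf T_u$, the polynomial in (4) is
$$R(z)=\frac1{2T+1}\sum_{u=-T}^T\mathsf T_{|u|}(1-2z).$$
On $[0,1]$ we have $|R|\le1$ and $zR(z)^2\le1/(4T^2)$. By (F1), also $|1-R(z)|\le2T^2z$ there. On $[-\delta,0]$, for $0\le u\le T$,
$$1\le\mathsf T_u(1-2z)\le\cosh(2T\sqrt{|z|})\le1+3T^2|z|\le4 .$$
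So we may take $\epsilon=16/T^2$ and $A=3T^2$.

Write $1-R(z)=\sum_{t=1}^Ta_tz^t$. The coefficients of $\mathsf T_u(1-2z)$ alternate in sign, so $\sum_t|a_t|\le\mathsf T_T(3)\le6^T$.

**Step 2: The sampler.** Start a walk at $J_0=j$. From $l$, move to $l'$ with probability $|M_{ll'}|$, and stop with the remaining probability. Also stop at any row whose absolute sum exceeds $1$. Let $S_t$ be the product of the signs of the first $t$ entries traversed, or zero if the walk has stopped before completing step $t$. Put
$$Z_j=\sum_{t=1}^Ta_tS_t\,y_{J_t}\mathbf 1\{J_t\ne j\}.$$
In both (2) and (3), $M_{ll'}\ne0$ implies that $x_l$ and $x_{l'}$ share a concept. Thus $m$ walks read at most $e^H\le k$ labels, all within $T\le h$ hops.

Suppose all absolute row sums are at most $1$. Then $Z_j$ has the conditional mean required in Lemma 6. Writing $|M|$ for the entrywise absolute value, Cauchy–Schwarz gives
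$$\mathbb E[Z_j^2\mid y]\le6^T\sum_t|a_t|\sum_l(|M|^t)_{jl}\,y_l^2 .$$
The columns of $|M|^t$ sum to at most $1$, so we may take $L^2=36^T\le e^{H/2}$. Whenever its hypotheses on $M$ hold, Lemma 6 now gives the bound
$$\frac{32\Lambda}{T^2}+(4\Lambda+\sigma^2)\Big(\frac{9T^4}{H^6}+He^{-H/2}\Big)\le\frac{C(\Lambda+\sigma^2)}{H^2}. \tag{6}$$

**Step 3: Part (a).** The matrix (2) is positive semidefinite. Its entries are at most $d_1/(sn)$ in absolute value, and
$$\sum_l|M_{jl}|\le\frac1s\sum_i|X_{ji}|\frac{n_i}{D_{ii}}\le1 .$$
For every vector $u$, Cauchy–Schwarz gives $\langle u,f\rangle^2\le(w_\star^\top Dw_\star)\,s\,u^\top Mu$. We may therefore take $\Lambda=s\,w_\star^\top Dw_\star/n$. By (1), $\mathbb E\Lambda\le2s^2$. Taking expectations in (6) proves (a).

**Step 4: Part (b).** Put $\bar n=2\kappa sn/d_1$, so that $\gamma=1/(3s\bar n)$. Let $\mathcal G$ be the event that $n_i\le\bar n$ for all $i$.

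On $\mathcal G$, each input shares a concept with at most $s\bar n$ inputs, and $XX^\top$ has absolute row sums at most $s\bar n$. The entries of $M/\gamma-XX^\top$ are at most $2H^{-2}$ in absolute value, and they vanish unless the two inputs share a concept. Hence $M-\gamma XX^\top$ has absolute row sums, and thus operator norm, at most $\frac23H^{-2}$.

It follows that $M$ has absolute row sums at most $1$ and that $M+\delta I\succeq\gamma XX^\top$. Its entries are at most $\gamma(s+1)\le d_1/n$ in absolute value. By (1), $\|w_\star\|^2\le2d_1$, so
$$ff^\top\preceq2d_1XX^\top\preceq12\kappa s^2n\,(M+\delta I).$$
Thus (6) holds on $\mathcal G$ with $\Lambda=12\kappa s^2$.

By the Chernoff bound and $N/d_1\ge\max\{H^6,12\log d_1\}$,
$$\mathbb P(\mathcal G^c)\le d_1e^{-N/(3d_1)}\le e^{-H^6/6}/d_1 .$$
For any inputs, $f_j^2\le2sd_1$, so the conditional error is at most $C\,36^T(sd_1+\sigma^2)$. The event $\mathcal G^c$ therefore contributes at most $C(s+\sigma^2)/H^2$. ∎

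### A.3 Proof of Proposition 4

Use (2) with $R(z)=(1-z)^T$, $T=\lceil k^{1/3}\rceil$ and $\delta=0$. Then we may take $\epsilon=1/(2T)$ and $A=T$. With $B=I-\frac12D^{-1}X^\top X$, we have $(I-M)X=XB$, so
$$Q=\sum_{t=0}^{T-1}(I-M)^tM=\sum_{t=0}^{T-1}\big(\tfrac12X\big)B^t\big(D^{-1}X^\top\big).$$
Row $i$ of $B$ has diagonal entry $1-n_i/(2D_{ii})$. Its other entries have absolute sum at most $n_i/(2D_{ii})$, since an input containing $i$ has at most one other concept. Every factor above thus has absolute row sums at most $1$, and the symmetric matrix $Q$ has absolute row sums at most $T$.

Let $Z_j=T\operatorname{sign}(Q_{jl})y_l$ with probability $|Q_{jl}|/T$ for each $l\ne j$, and $Z_j=0$ otherwise. Lemma 6 applies with $L=T$, $m=k$ and $\mathbb E\Lambda\le8$. The error is at most $C(1+\sigma^2)(1/T+T^2/k)$. ∎

## B Proof of Proposition 5

Set
$$\ell=\lceil400T^3/c_0\rceil,\qquad t_0=\lceil\log_{3/2}(\ell+2)\rceil,\qquad r=2t_0,\qquad \rho=3^{-r}\le1/\ell .$$
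In this appendix, $n=(4\ell+1)\log_3q$. Note that $n>r$.

### B.1 A base graph with independent paths

Let $G$ be the group of $2\times2$ matrices over $\mathbb F_q[\xi]/(\xi^{\ell+1})$ that are congruent to $I$ modulo $\xi$. For $\lambda,\beta\in\mathbb F_q$, put
$$Y_\lambda=\begin{pmatrix}1\\ \lambda\end{pmatrix}\begin{pmatrix}-\lambda&1\end{pmatrix},\qquad u_\lambda(\beta)=I+\beta\xi Y_\lambda .$$
Since $Y_\lambda^2=0$, we have $u_\lambda(\beta)u_\lambda(\beta')=u_\lambda(\beta+\beta')$. A product $Y_{\lambda_0}\cdots Y_{\lambda_i}$ equals $\prod_t(\lambda_{t+1}-\lambda_t)$ times a nonzero matrix. It is therefore nonzero when consecutive indices differ.

Fix distinct nonzero $\beta_0,\beta_1,\beta_2\in\mathbb F_q$. The bipartite graph $\Gamma$ has left nodes $E=G\times\mathbb F_q$ and right nodes $V=G\times\{0,1,2\}$. The left node $e=(g,\lambda)$ has the three neighbors
$$\pi_j(e)=(g\,u_\lambda(\beta_j),\,j),\qquad j=0,1,2.$$
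Each right node has exactly one neighbor for each $\lambda$.

The coordinates of $g-I$ and $\lambda$ over $\mathbb F_3$ identify $E$ with $\mathbb F_3^n$. They likewise identify each of the three parts of $V$ with a vector space over $\mathbb F_3$. In these coordinates, $\pi_j$ is a polynomial map of degree at most $3$.

**Lemma 7.** *If $e_0,v_0,e_1,\dots,v_{m-1},e_m$ is a non-backtracking walk in $\Gamma$ with $m\le\ell-1$, then $e_0,\dots,e_m$ are affinely independent over $\mathbb F_3$. In particular, $\Gamma$ has no cycle with at most $\ell$ edges.*

*Proof.* Write $e_i=(g_i,\lambda_i)$ and $v_i=\pi_{j_i}(e_i)=\pi_{j_i}(e_{i+1})$. Non-backtracking means that $\lambda_{i+1}\ne\lambda_i$ and $j_i\ne j_{i-1}$. For $i\ge1$,
$$g_0^{-1}g_i=u_{\lambda_0}(\beta_{j_0})\Big[\prod_{t=1}^{i-1}u_{\lambda_t}(\beta_{j_t}-\beta_{j_{t-1}})\Big]u_{\lambda_i}(-\beta_{j_{i-1}}).$$
All arguments are nonzero, so this matrix has degree exactly $i+1\le\ell$ in $\xi$. The matrices $g_0^{-1}g_i$ for $0\le i\le m$ thus have distinct degrees. Hence $g_0,\dots,g_m$ are linearly independent. An affine relation among the $e_i$ would give a linear relation among the $g_i$. Finally, a cycle of length $2m\le\ell$ would give such a walk with $e_0=e_m$. ∎

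### B.2 The cover

Let $U$ be the space of polynomial functions $E\to\mathbb F_3$ of degree at most $2r+1$. A *phase* is a triple $\phi=(\phi_0,\phi_1,\phi_2)\in U^3$. Let $\mathcal A$ be the dual space of $U^3$. It is spanned by the evaluations $\delta_{e,j}(\phi)=\phi_j(e)$. For $a\in\mathcal A$, let $|a|$ be the least number of evaluations whose span contains $a$.

Define a bipartite graph on $(E\times\mathcal A)\cup(V\times\mathcal A)$ by joining $(e,a)$ to $(\pi_j(e),a+\delta_{e,j})$ for $j=0,1,2$. Projection to $\Gamma$ is a bijection on the neighbors of each node.

Fix one connected component. Its right nodes are the concepts. Its left nodes, viewed as triples of concepts, form $\mathcal X_0$. Every concept lies in $q$ triples. Since $\dim U\le(n+1)^{2r+1}$,
$$\log D_0\le\log|V|+3(n+1)^{2r+1}\log3\le(T\log q)^{C\log T}.$$

**Lemma 8.** *If $x=(e,a)$ and $x'=(e',a')$ lie in $\mathcal X_0$ and $|a'-a|\le\ell$, then they are at most $\ell/2$ hops apart.*

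*Proof.* Let $\psi:E\cup V\to\mathbb F_3$ have degree at most $t_0$ on $E$ and on each part of $V$. Put $\phi_j(\tilde e)=\psi(\pi_j(\tilde e))-\psi(\tilde e)$. This is a phase, because $3t_0\le2r+1$. The function $(\text{node},\tilde a)\mapsto\tilde a(\phi)-\psi(\text{node})$ is constant along the edges of the cover. By connectedness,
$$(a'-a)(\phi)=\psi(e')-\psi(e). \tag{7}$$

Write $a'-a=\sum z_{\tilde e,j}\delta_{\tilde e,j}$ with at most $\ell$ nonzero coefficients. View $z$ as a flow on the edges of $\Gamma$, with boundary
$$\partial z=\sum z_{\tilde e,j}\big(\mathbf 1_{\pi_j(\tilde e)}-\mathbf 1_{\tilde e}\big).$$
By (7), the function $\partial z-\mathbf 1_{e'}+\mathbf 1_e$ is orthogonal to every such $\psi$. On each of the four parts, its support has at most $\ell+2\le(3/2)^{t_0}$ points.

For any nonempty set of at most $(3/2)^{t_0}$ points, some polynomial of degree at most $t_0$ is nonzero at exactly one of them. To build it, repeat the following while at least two points remain. Choose a coordinate that is not constant on them, and multiply by that coordinate minus its most common value. Each step leaves a nonempty set of at most two thirds the previous size.

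It follows that $\partial z=\mathbf 1_{e'}-\mathbf 1_e$. By Lemma 7, the support of $z$ is a forest. Each of its leaves has nonzero boundary and so is $e$ or $e'$. Therefore either $z=0$ and $x=x'$, or $z$ is the unit flow along a path from $e$ to $e'$ with at most $\ell$ edges. The lift of this path that starts at $(e,a)$ ends at $(e',a')$. ∎

### B.3 Random phases

Fix an integer $K\ge1$. Draw independent uniformly random affine functions $\zeta,\zeta_{i,t},\chi_{i,j}:E\to\mathbb F_3$, and set
$$\phi_j=j\,(1+\zeta^2)+\sum_{i=1}^K\chi_{i,j}\prod_{t=1}^r(1-\zeta_{i,t}^2),\qquad j=0,1,2. \tag{8}$$
This is a phase. The $i$-th product is the indicator of $F_i=\{\zeta_{i,1}=\dots=\zeta_{i,r}=0\}$.

Put $\tau=1-(1-\rho)^K$. At a fixed point $e$, the triple $\phi(e)$ has the following law.

- With probability $\tau$, the point lies in some $F_i$, and $\phi(e)$ is uniform on $\mathbb F_3^3$.
- Otherwise $\phi(e)=(0,\varsigma,2\varsigma)$, where $\varsigma=1$ with probability $1/3$ and $\varsigma=2$ with probability $2/3$.

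A random affine function takes independent values at affinely independent points. The triples $\phi(e)$ at such points are therefore independent.

Let $\omega=\exp(2\pi\mathrm i/3)$, and give the concept $(v,a)$ the complex weight $w_\phi(v,a)=\omega^{a(\phi)}$. The label of $x=(e,a)$ is
$$f_\phi(x)=\omega^{a(\phi)}\Sigma(e),\qquad \Sigma(e)=\sum_{j=0}^2\omega^{\phi_j(e)} .$$
In the second case above, $\Sigma(e)=0$. Define $C_\tau(x,x')=\mathbb E\big[\overline{f_\phi(x)}f_\phi(x')\big]$.

**Lemma 9.** *Let $x,x'\in\mathcal X_0$ be exactly $m$ hops apart.*

1. *If $m=0$, then $C_\tau(x,x')=3\tau$.*
2. *If $1\le m\le\ell/2$, then $C_\tau(x,x')=\gamma_{xx'}\,\tau^2(1-\tau)^{m-1}$, where $\gamma_{xx'}$ does not depend on $K$ and $|\gamma_{xx'}|=3^{-(m-1)/2}$.*
3. *If $m>\ell/2$, then $|C_\tau(x,x')|\le9\exp(-c_0\ell\tau/8)$.*

*Proof.* **Part 1.** A sum of three independent uniform cube roots of unity has mean squared modulus $3$.

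**Part 2.** A shortest path from $x$ to $x'$ projects to a non-backtracking walk in $\Gamma$. In the notation of Lemma 7,
$$\overline{f_\phi(x)}f_\phi(x')=\Big[\overline{\Sigma(e_0)}\,\omega^{\phi_{j_0}(e_0)}\Big]\prod_{i=1}^{m-1}\Big[\omega^{\phi_{j_i}(e_i)-\phi_{j_{i-1}}(e_i)}\Big]\Big[\omega^{-\phi_{j_{m-1}}(e_m)}\,\Sigma(e_m)\Big].$$
By that lemma, the brackets are independent. The first and last each have mean $\tau$. Each middle bracket has mean $(1-\tau)(\omega+2\omega^2)/3$ or its conjugate, and $|\omega+2\omega^2|=\sqrt3$.

**Part 3.** Write $x=(e,a)$ and $x'=(e',a')$. Then $C_\tau(x,x')$ is a sum of nine terms $\mathbb E\,\omega^{a''(\phi)}$ with
$$a''=a'-a+\delta_{e',j'}-\delta_{e,j}.$$
By Lemma 8, $|a'-a|\ge\ell+1$, so $|a''|\ge\ell-1$.

Represent $a''(\phi)=\sum_j\langle z_j,\phi_j\rangle$ by functions $z_j:E\to\mathbb F_3$, which are determined modulo $U^\perp$. Then $|a''|$ is the sum of the Hamming distances from the $z_j$ to $U^\perp$. So one of them, say $z$, has distance at least $(\ell-1)/3\ge\ell/4$. By (F2), $U^\perp$ consists of the polynomials of degree at most $d=2(n-r)-2$.

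The $K+1$ summands in (8) are independent, so $\mathbb E\,\omega^{a''(\phi)}$ factorizes. The first factor has modulus at most $1$. For $i\ge1$, averaging over the $\chi_{i,j}$ shows that the $i$-th factor equals
$$\mathbb P\big(\text{each }z_j|_{F_i}\text{ is orthogonal to all affine functions on }F_i\big).$$

With probability at least $\prod_{t\ge1}(1-3^{-t})\ge\frac12$, the linear parts of $\zeta_{i,1},\dots,\zeta_{i,r}$ are linearly independent. Given this, $F_i$ is a uniform affine subspace of dimension $n-r=\lceil(d+1)/2\rceil$. By (F2), $z|_{F_i}$ is then orthogonal to the affine functions exactly when its degree is at most $d$. By (F3), this fails with probability at least $c_0\min\{1,\rho\ell/4\}=c_0\rho\ell/4$.

Each of these $K$ factors is therefore at most $1-c_0\rho\ell/8$. The claim follows from $K\rho\ge\tau$. ∎

### B.4 Mixing over the defect rate

**Step 1: A measure that controls the slope at zero.** Put $\underline\tau=1/(16T^2)$. The values $1-(1-\rho)^K$ increase to $1$ in steps of at most $\rho\le\underline\tau$. We can thus choose a finite set $\mathcal T$ of these values, all at least $\underline\tau$, such that every point of $[0,1]$ is within $2\underline\tau$ of $\mathcal T$.

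Let $p$ be a real polynomial of degree at most $T$. By (F1),
$$\max_{[0,1]}|p|\le\max_{\mathcal T}|p|+\tfrac14\max_{[0,1]}|p|,\qquad\text{and hence}\qquad |p'(0)|\le3T^2\max_{\mathcal T}|p| .$$
By the Hahn–Banach theorem, there are numbers $\nu_\tau$, independent of $p$, with $p'(0)=\sum_{\tau\in\mathcal T}\nu_\tau p(\tau)$ and $\sum_\tau|\nu_\tau|\le3T^2$. Let $\mu$ be the probability measure on $\mathcal T$ proportional to $|\nu_\tau|$. Then
$$|p'(0)|\le3T^2\int|p|\,d\mu\qquad\text{whenever }\deg p\le T. \tag{9}$$

**Step 2: The Gaussian weights.** Draw $\tau\sim\mu$, and then draw $\phi$ from (8) with the corresponding $K$. The matrix with entries $\operatorname{Re}\mathbb E[\overline{w_\phi(i)}w_\phi(i')]$ is positive semidefinite with unit diagonal. Let $w$ be a centered Gaussian vector with this covariance. For a real unit vector $\alpha$ supported on $S$,
$$\operatorname{Var}\Big(\sum_x\alpha_xf(x)\Big)=\int W\,d\mu,\qquad W(\tau):=\sum_{x,x'}\alpha_x\alpha_{x'}\operatorname{Re}C_\tau(x,x')\ge0 .$$

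**Step 3: The variance bound.** Let $p(\tau)$ be the part of $W(\tau)$ that comes from pairs fewer than $T$ hops apart. By Lemma 9, $p$ is a polynomial of degree at most $T$, and $p'(0)=3$.

For every other pair and every $\tau\in\mathcal T$, Lemma 9 gives $|C_\tau(x,x')|\le3^{-(T-1)/2}$. For pairs covered by part 3, this uses $c_0\ell\underline\tau/8\ge3T$.

If $S$ has diameter less than $T$, then $W=p$. If $|S|\le e^{T/2}$, then on $\mathcal T$,
$$|W-p|\le e^{T/2}\,3^{-(T-1)/2}\le\frac1{2T^2}$$
for $T\ge T_0$. In both cases $|p|\le W+1/(2T^2)$ on $\mathcal T$. By (9),
$$3\le3T^2\Big(\int W\,d\mu+\frac1{2T^2}\Big),$$
so $\int W\,d\mu\ge1/(2T^2)$. ∎

## C Proof of Theorem 2

**Step 1: The instance.** We may assume $b\ge1$. Let $T=\max\{T_0,\lceil3H\rceil\}$, and let $q$ be the least power of $3$ with $q\ge64sN/d_1$. Take the block of Proposition 5. We have $T=O(H)$ and $\log q=O(\log(2sN/d_1))$. With a sufficiently large constant, (5) therefore gives
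$$32\,sD_0e^{T/2}\le d_1^{0.01}.$$

Put $s'=\lfloor s/3\rfloor$, and take $J=\lfloor d_1/(s'D_0)\rfloor$ disjoint copies of the block. Then
$$J\ge\frac{d_1}{2s'D_0}\ge32\,b\,e^{T/2}.$$
Replace each concept by $s'$ duplicates that are always active together. Any remaining concepts are never active and have weight zero. Let the input be uniform on the set $\mathcal X$ of all triples in all blocks. Each active concept has frequency
$$p_i=\frac q{|\mathcal X|}=\frac3{JD_0}\le\frac{2s}{d_1}.$$
In particular, $N/|\mathcal X|\le2sN/(qd_1)\le1/32$.

Draw the Gaussian weights independently in each block, multiply them by $\theta=1/4$, and give duplicates equal weights. The left side of (1) has expectation at most $2s\theta^2$. So (1) holds with probability at least $15/16$.

**Step 2: One prediction without pre-training.** Fix the training inputs, the randomness of the learner, and a string $z\in\{0,1\}^b$. Run the test-time stage with this string on an input $x$ that is not a training input.

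Let $S$ consist of $x$ and the inputs in its block whose labels are read. If $H=h$, then $S$ has diameter at most $2h<T$, and only one block is touched. If $H=\log k$, then $|S|\le k+1\le e^{T/2}$, and at most $e^{T/2}$ blocks are touched. Here the block of $x$ counts as touched.

Each query is a linear functional of a Gaussian vector, determined by the earlier answers. Conditioning on the transcript therefore gives the usual Gaussian conditional law for the realized queries. By Proposition 5 and the independence of blocks, the conditional variance of $f^\star(x)$ is at least
$$v=\frac{\theta^2s'^2}{2T^2}.$$
Call a prediction *successful* if it is within $\sqrt v/16$ of $f^\star(x)$. The Gaussian density bound shows that success has probability at most $1/16$.

**Step 3: Removing the pre-trained model.** Let $\Pi_z(w)$ be the fraction of inputs in $\mathcal X$ on which the test-time stage succeeds with string $z$ and weights $w$. Run it on $b$ independent test inputs in turn. After each round, reveal all weights in the blocks it touched. Given this history, the untouched blocks still have their independent prior laws.

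In each round, the test input lies in a previously touched block with probability at most $be^{T/2}/J\le1/32$. It is a training input with probability at most $1/32$. Otherwise Step 2 applies. So each round succeeds with conditional probability at most $1/8$, and
$$\mathbb E_w\,\Pi_z(w)^b\le8^{-b}.$$
Pre-training can do no better than to choose the best string for each $w$. By Jensen's inequality,
$$\mathbb E_w\max_z\Pi_z(w)\le\Big(\sum_{z\in\{0,1\}^b}\mathbb E_w\,\Pi_z(w)^b\Big)^{1/b}\le\frac14 .$$

**Step 4: Fixing the weights.** Average over the training inputs and the randomness of the learner. The success probability is still at most $1/4$. Conditionally on (1), it is at most $4/15$. Some fixed $w_\star$ satisfying (1) therefore has success probability below $1/2$. Since $s'\ge s/5$ and $T=O(H)$, we have $\sqrt v/16\ge cs/H$. ∎

**Remark (Bounded weights).** Choosing $\theta=(2\log(32d_1))^{-1/2}$ gives $\|w_\star\|_\infty\le1$ with probability at least $15/16$. The same proof then yields error at least $cs^2/(H^2\log d_1)$ for weights in $[-1,1]$. This still excludes every rate of the form $\operatorname{poly}(s,\log d_1)/k^\alpha$ with $\alpha>0$.
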